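\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Adaptive Data Analysis Without a Trusted Curator:\\
Optimal Bounds for Siloed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

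\begin{abstract}
A curator who holds $M$ i.i.d.\ records can answer about $M^2$ adaptively chosen statistical queries without overfitting, and in high dimension no more. This paper asks what is possible when the records are split among $N$ silos of size $n$ and the analyst reads every message that the silos send. Known results place the answer between $n^2N$ and $n^2N^2$, even for constant accuracy. We close this gap. For every fixed small accuracy $\alpha$, the optimal number of queries is $\Theta(n^2N\log(eN))$. When $N\ge\alpha^{-3}$, it is $\Theta(\alpha^2n^2N\log N)$ with absolute constants. The impossibility result is unconditional, allows arbitrary interaction, and imposes no privacy or communication constraint on the silos. The matching protocol averages noisy local means. Its analysis rests on a transfer theorem that remains useful when each silo's privacy loss is of order $\log N$. For silos of unequal sizes, the logarithm becomes an entropy. Finally, for small silos we prove essentially the same impossibility result in \emph{logarithmic} dimension, where a curator can answer exponentially more queries.
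\end{abstract}

\section{Introduction}
Holdout data is rarely used only once. A developer evaluates a model, changes it in response to the result, and evaluates it again. Later questions then depend on the data, and their empirical answers can be far from the truth. The theory of \emph{adaptive data analysis} \citep{dwork15a,hu14} addresses this by placing a \emph{curator} between the data and the analyst. With $M$ records, a curator who adds noise can answer $\widetilde\Omega(\alpha^4M^2)$ adaptive statistical queries to accuracy $\alpha$ \citep{bassily16}. In high dimension, no curator can answer more than $O(M^2)$ \citep{su15}.

In cross-silo federated learning \citep{kairouz21} there may be no such curator. The holdout records sit in different institutions, such as hospitals, and the institutions communicate through a server. That server is often run by the developer whose models are being evaluated. The analyst then sees each hospital's report as well as the combined answer, and can overfit to each hospital separately. Protocols whose whole transcript is exposed have been studied extensively under privacy constraints \citep{lr23,ccv24,auddy26}. To our knowledge, the optimal number of adaptive queries that they can answer has not been determined.

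\paragraph{Why a public transcript?}
A guarantee in this model needs no trusted party, shared secret or computational assumption. The model also measures what those resources are worth. If the silos can talk to each other in secret, they can pool their data and appoint a curator. Any gap between the two models is therefore a purely statistical benefit of secrecy, present even when nobody cares about privacy.

\paragraph{Problem setup:}
There are $N$ silos. Silo $i$ holds $X_i=(x_{i,1},\dots,x_{i,n_i})$, and all $M=\sum_i n_i$ records are drawn independently from an unknown distribution $P$ on a finite domain $\XX$. The silos are \emph{balanced} if $n_i=n$ for all $i$. In round $t=1,\dots,k$, the analyst posts a query $q_t:\XX\to[-1,1]$ on a public board. The silos and the server exchange messages on the board, and the server posts an answer $a_t$. The goal is for $a_t$ to be within $\alpha$ of the population value
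\[
q_t(P):=\E_{x\sim P}\,q_t(x).
\]
The analyst may use the entire board to choose the next query.

Existing tools leave a wide gap for balanced silos. Using fresh records for each query supports about $\alpha^2nN$ queries. Making each silo differentially private and applying the standard transfer theorem supports about $\alpha^4n^2N$. The known impossibility result applies to the pooled sample, and so only rules out more than about $n^2N^2$. We study two questions.

\begin{center}
\fbox{\parbox{0.8\textwidth}{
\textbf{Question 1.} How many adaptive queries can $N$ silos answer if the analyst sees every message?

\smallskip
\textbf{Question 2.} On low-dimensional data a curator can answer exponentially many queries. Can the silos do so too?}}
\end{center}

\paragraph{Contributions:}
First, we answer \textbf{Question 1} for balanced silos in Section~\ref{sec:bal}. For fixed $\alpha$, the optimal number of queries is $\Theta(n^2N\ln(eN))$ for every $N$. Losing the curator thus costs a factor of $N/\ln(eN)$. The dependence on $\alpha$ is also tight up to constants when $N\ge\alpha^{-3}$, and up to one logarithm when $N\ge\alpha^{-2}$. We do not determine the dependence on $\alpha$ for smaller $N$.

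Second, we answer \textbf{Question 1} for silos of arbitrary sizes in Section~\ref{sec:unbal}. The answer is governed by
\begin{equation}\label{eq:Phi}
\Phi:=\sum_{i=1}^N n_i^2\ln\frac{e}{\pi_i},\qquad\text{where}\quad \pi_i:=\frac{n_i^2}{\sum_j n_j^2}.
\end{equation}

Third, we answer \textbf{Question 2} in Section~\ref{sec:low}. Up to logarithms, the answer changes at $n\approx\alpha^{-2}$. Below that size, dimension $O(\log(nN))$ is essentially as hard as unbounded dimension. Above it, exponentially many queries are possible. Table~\ref{tab} summarizes the balanced case.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Achievable $k$ & Limit on $k$\\
\midrule
Curator, earlier work & $\alpha^4n^2N^2$ & $n^2N^2$\\
Silos, implied by earlier work & $\alpha^2nN+\alpha^4n^2N$ & $n^2N^2$\\
Silos, Theorems~\ref{thm:up} and~\ref{thm:lb} & $\alpha^2n^2N\ln(1+\alpha^2N)$ & $\alpha^2n^2N\ln(eN)$\\
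Small silos, dimension $O(\log(nN))$, Theorem~\ref{thm:low} & $\alpha^2n^2N\ln(1+\alpha^2N)$ & $\alpha^2n^2N\ln(2nN)$\\
\bottomrule
\end{tabular}
\caption{\small Constants are omitted. The first two rows also omit logarithms, and their last column is stated for constant $\alpha$. Appendix~\ref{app:related} discusses earlier work.}
\label{tab}
\end{table}

\subsection{Preliminaries}
Each silo and the server has its own independent private randomness. A \emph{protocol} specifies each message as a function of the board and of the sender's records and randomness; see Appendix~\ref{app:model}. It does not depend on $P$. As usual in this area, the analyst may know both $P$ and the protocol. No party is computationally bounded.

\begin{definition}[Accuracy]
A protocol is \emph{$\alpha$-accurate for $k$ queries} if, for every $P$, every analyst and every $t\le k$,
\[
\PP\big(|a_t-q_t(P)|>\alpha\big)\le 1/10 .
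\]
It is \emph{$(\alpha,\beta)$-uniformly accurate} if $\PP(\max_{t\le k}|a_t-q_t(P)|>\alpha)\le\beta$ for every $P$ and every analyst. We write $k^*(\alpha)$ for the largest $k$ such that an $\alpha$-accurate protocol exists on every finite domain.
\end{definition}

Our impossibility results are proved for the first notion, so they also apply to the second with $\beta\le1/10$. Following the usual convention for error bounds, we call them \emph{lower bounds}.

For $r>1$, the R\'enyi divergence is $D_r(\mu\|\nu)=\frac1{r-1}\ln\E_\nu[(d\mu/d\nu)^r]$. We use the following R\'enyi form \citep{mironov17} of inter-silo record-level differential privacy \citep{lr23}. It serves only as a tool for analyzing our protocol.

\begin{definition}[Record-level privacy]
A protocol is \emph{$(\eps_1,\dots,\eps_N)$-private} if, for every deterministic analyst and any two data sets that differ in one record of silo $i$, the two laws of the board have $D_2\le\eps_i$.
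\end{definition}

\paragraph{Notation and Assumptions:}
We write $q(X_i)=\frac1{n_i}\sum_jq(x_{i,j})$, and $B_t$ for the board at the end of round $t$. The norm of $L^2(P)$ is $\|\cdot\|_P$. The domain $\{\pm1\}^d$ has \emph{dimension} $d$. The symbols $c,C,\lesssim,\gtrsim$ refer to absolute constants. Throughout, $0<\alpha\le1/20$.

\section{Adaptive Data Analysis with Balanced Silos}\label{sec:bal}

\subsection{Upper Bounds via Noisy Averaging}
\emph{Noisy Averaging} has weights $w_i\ge0$ with $\sum_iw_i=1$ and privacy parameters $\eps_i>0$. In round $t$, silo $i$ posts
\[
Y_{t,i}=q_t(X_i)+\mathcal N\!\left(0,\frac{4k}{n_i^2\eps_i}\right)
\]
with fresh noise, and the server answers $a_t=\sum_iw_iY_{t,i}$. For balanced silos we take $w_i=1/N$ and a common $\eps$.

\begin{theorem}[Informal]\label{thm:up}
For suitable $\eps$, Noisy Averaging has the following guarantees.\\
1. If $nN\ge60/\alpha^2$, it is $\alpha$-accurate for any $k\le c\,\alpha^2n^2N\ln(1+\alpha^2N)$.\\
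2. Let $r=\ln(10k/\beta)$. If $N\ge Cr^4/\alpha^2$ and $k\le c\,\alpha^2n^2N/r^2$, it is $(\alpha,\beta)$-uniformly accurate.
\end{theorem}

When $N\le\alpha^{-2}$, part 1 gives order $\alpha^4(nN)^2$ queries. This is the curator's rate of \citet{bassily16}, obtained with no curator.

A standard transfer theorem would require $\eps\lesssim\alpha^2$. Part 1 uses $\eps\approx\ln(1+\alpha^2N)$, which can be so large that the standard theorems say nothing about any single silo. The next lemma shows that the average over silos still generalizes.

\begin{lemma}[Transfer lemma for silos]\label{lem:transfer}
For any $(\eps_1,\dots,\eps_N)$-private protocol, any analyst, any $t\le k$ and any fixed weights with $\sum_iw_i=1$,
\[
\E\Big(\sum_iw_i\,q_t(X_i)-q_t(P)\Big)^2\le\sum_iw_i^2\Big(5(e^{\eps_i}-1)+\frac2{n_i}\Big).
\]
\end{lemma}

Reading the board moves the analyst's posterior for the records of silo $i$ away from $P$. We show that the displacements for different silos are orthogonal in expectation, whatever the analyst does. A single bounded query cannot align with many of them.

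This is a $\chi^2$ form of privacy amplification by shuffling \citep{erlingsson19,fmt21}. \citet{lr23} extended that amplification to silos, and applied it to i.i.d.\ data with a shuffle that exists only in the analysis. We give a direct proof because our silos keep the same records in all rounds and may have $\eps$ of order $\ln N$. See Appendix~\ref{app:up}.

\subsection{Lower Bounds}
\begin{theorem}[Informal]\label{thm:lb}
In dimension $d\ge C(\alpha^2n^2N\ln(eN)+\ln(2nN))$, every protocol that is $\alpha$-accurate for $k$ queries has
\[
k\le200\,\alpha^2n^2N\ln(eN).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $nN\ge60/\alpha^2$. For every fixed $\alpha$, $k^*(\alpha)=\Theta(n^2N\ln(eN))$. If $N\ge\alpha^{-3}$, then $k^*(\alpha)=\Theta(\alpha^2n^2N\ln N)$ with absolute constants.
\end{corollary}

The logarithm makes data reuse \emph{superadditive}. For fixed $\alpha$, one silo supports $O(n^2)$ queries, but $N$ silos together support order $\ln N$ times the sum of their separate capacities. When $n=1$, sample splitting is suboptimal by exactly this factor.

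Our attack follows the outline of interactive fingerprinting \citep{su15}. It asks queries with a random bias $p_t$, scores each point of the domain by its correlation with the responses, and makes later queries vanish on points with high scores. Scoring against the answer $a_t$ treats the silos as one curator and yields only the limit $(nN)^2$. We instead keep \emph{one score per silo}. Since the messages are arbitrary, the analyst must first extract from them a number $g_{t,i}$ that summarizes what silo $i$ has revealed about $p_t$. We use a posterior expectation of that silo's centered sum. The proof then rests on three facts.
\begin{enumerate}
\item The numbers $g_{t,1},\dots,g_{t,N}$ are essentially uncorrelated, so an accurate answer forces $\sum_i\E g_{t,i}^2\gtrsim\alpha^{-2}$.
\item In round $t$, the average score of the records of silo $i$ rises by about $\E g_{t,i}^2/n^2$.
\item Removing every point with some score above $\ln(2N)$ keeps half of the population and caps all scores at $O(\ln(eN))$.
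\end{enumerate}
Together these give $k/\alpha^2\lesssim n^2N\ln(eN)$. The details are in Appendix~\ref{app:lb}.

\section{Adaptive Data Analysis with Unbalanced Silos}\label{sec:unbal}
Now let the sizes be arbitrary. The quantity $\Phi$ in \eqref{eq:Phi} equals $\sum_in_i^2$ times one plus the entropy of $\pi$. For balanced silos it is $n^2N\ln(eN)$.

\begin{theorem}\label{thm:unbal}
Let $V=\sum_in_i^2$ and $s=\max_in_i/\sqrt V\le 1$. If $\sqrt V\ge75/\alpha^2$, then
\[
c\,\min\{1,\alpha^2/s\}\cdot\alpha^2\Phi\ \le\ k^*(\alpha)\ \le\ 200\,\alpha^2\Phi .
\]
\end{theorem}

For fixed $\alpha$ this gives $k^*(\alpha)=\Theta(\Phi)$, however unequal the sizes are. If no silo dominates, in the sense that $s\le\alpha^2$, then $k^*(\alpha)=\Theta(\alpha^2\Phi)$ with absolute constants. The protocol is again Noisy Averaging, with $w_i\propto n_i^2\ln(e/\pi_i)$ and $\eps_i\propto\ln(e/\pi_i)$. Small silos are thus allowed to leak more about each record than large ones. The proof is in Appendix~\ref{app:unbal}.

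\section{Adaptive Data Analysis in Low Dimension}\label{sec:low}
Theorem~\ref{thm:lb} uses a dimension proportional to the number of queries. Against an unbounded curator, polynomial dimension is unavoidable, because multiplicative weights answers exponentially many queries on small domains \citep{hr10,dwork15a,bassily16}. Small silos cannot take advantage of a small domain.

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ such that the following holds for balanced silos. Suppose that $\alpha^2n\cdot\min\{n,\ln(2nN)\}\le c$ and $d\ge4\log_2(nN)+C$. Then every protocol on $\{\pm1\}^d$ that is $\alpha$-accurate for $k$ queries has
\[
k\le C\alpha^2n^2N\ln(2nN).
\]
\end{theorem}

If also $N\ge\alpha^{-3}$, then $\ln(2nN)\lesssim\ln N$, and this matches Theorem~\ref{thm:up} up to a constant.

The attack asks random queries whose true value is zero. The silos must still check each one, since any of them could be the one query with a nonzero value. Each check reveals information about the records, and in low dimension the records contain little information in total. The size condition cannot be dropped, as a standard argument shows.

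\begin{proposition}\label{prop:mw}
Let $N_0=\lfloor8\alpha^{-2}\ln|\XX|\rfloor+1$. If $N\ge N_0$ and $n\ge32\alpha^{-2}\ln(2kN_0/\beta)$, then some protocol on $\XX$ is $(\alpha,\beta)$-uniformly accurate for $k$ queries.
\end{proposition}

A curator can regroup its records into $N_0$ large silos and apply Proposition~\ref{prop:mw}. This yields an exponential separation. Fix $n$ and a small enough constant $\alpha$, and take $d=\Theta(\log N)$ as in Theorem~\ref{thm:low}. \emph{A curator can answer $\exp(\Omega(N/\log N))$ queries, whereas silos holding the same records can answer only $\Theta(N\log N)$.} Both proofs are in Appendix~\ref{app:low}.

\section{Concluding Remarks and Open Questions}
We determined how many adaptive queries siloed data can support when the analyst sees all communication. At fixed accuracy, a silo contributes the square of its size times a logarithm of the inverse of its share. For small silos the limit already holds in logarithmic dimension.

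Three refinements are not settled here. When $N\ll\alpha^{-2}$, our two bounds differ by a factor of about $\ln(eN)/(\alpha^2N)$. For uniform accuracy, they differ by logarithmic factors even when $N$ is large. Finally, for silos with $n\gg\alpha^{-2}$, how does the optimal number of queries vary with the dimension between Proposition~\ref{prop:mw} and Theorem~\ref{thm:lb}?

\begin{thebibliography}{99}\small
\bibitem[Auddy et~al.(2026)]{auddy26} A.~Auddy, X.~Peng, and S.~Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
\bibitem[Bar-Yossef et~al.(2004)]{bjks04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{JCSS}, 2004.
\bibitem[Barnes et~al.(2020)]{bho20} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
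\bibitem[Barnes et~al.(2022)]{bdp22} L.~P. Barnes, A.~Dytso, and H.~V. Poor. Improved information-theoretic generalization bounds for distributed, federated, and iterative learning. \emph{Entropy}, 2022.
\bibitem[Bassily et~al.(2016)]{bassily16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.
\bibitem[Bolley and Villani(2005)]{bv05} F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.}, 2005.
\bibitem[Braverman et~al.(2016)]{bgmnw16} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.
\bibitem[Burkholder(1988)]{burk88} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158, 1988.
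\bibitem[Cai et~al.(2024)]{ccv24} T.~T. Cai, A.~Chakraborty, and L.~Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv preprint, 2024.
\bibitem[Dwork et~al.(2015a)]{dwork15a} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
\bibitem[Dwork et~al.(2015b)]{dwork15b} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.
\bibitem[Dwork et~al.(2015c)]{dssuv15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem[Elder(2016)]{elder16} S.~Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem[Erlingsson et~al.(2019)]{erlingsson19} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.
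\bibitem[Feldman and Steinke(2018)]{fs18} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.
\bibitem[Feldman et~al.(2021)]{fmt21} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021.
\bibitem[Hardt and Rothblum(2010)]{hr10} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem[Hardt and Ullman(2014)]{hu14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.
\bibitem[Jung et~al.(2020)]{jung20} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. In \emph{ITCS}, 2020.
\bibitem[Kairouz et~al.(2021)]{kairouz21} P.~Kairouz, H.~B. McMahan, et~al. Advances and open problems in federated learning. \emph{Foundations and Trends in Machine Learning}, 2021.
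\bibitem[Lowy and Razaviyayn(2023)]{lr23} A.~Lowy and M.~Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. In \emph{ICLR}, 2023.
\bibitem[Lyu and Talwar(2025)]{lt25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. In \emph{STOC}, 2025.
\bibitem[Mironov(2017)]{mironov17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.
\bibitem[Nissim et~al.(2023)]{nst23} K.~Nissim, U.~Stemmer, and E.~Tsfadia. Adaptive data analysis in a balanced adversarial model. In \emph{NeurIPS}, 2023.
\bibitem[Russo and Zou(2016)]{rz16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem[Shamir(2014)]{shamir14} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NeurIPS}, 2014.
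\bibitem[Shenfeld and Ligett(2023)]{sl23} M.~Shenfeld and K.~Ligett. Generalization in the face of adaptivity: A Bayesian perspective. In \emph{NeurIPS}, 2023.
\bibitem[Steinke and Ullman(2015)]{su15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}
\noindent\textbf{Contents}\\
Appendix~\ref{app:related}: Discussion of Related Work\\
Appendix~\ref{app:model}: Formal Model and Conditional Independence\\
Appendix~\ref{app:bal}: Proofs for Section~\ref{sec:bal}\\
Appendix~\ref{app:unbal}: Proof for Section~\ref{sec:unbal}\\
Appendix~\ref{app:low}: Proofs for Section~\ref{sec:low}

\section{Discussion of Related Work}\label{app:related}
\paragraph{Generalization under adaptivity:}
\citet{dwork15a} and \citet{bassily16} showed that differential privacy prevents overfitting. Conditioning on the transcript and studying the posterior is the method of \citet{jung20}. \citet{sl23} express the bias as a correlation between the query and a Bayes factor, as we do. Our bound on the conditional variance is the mutual-information argument of \citet{rz16}; see also \citet{fs18}. The additional ingredient in Lemma~\ref{lem:transfer} is orthogonality across silos, which saves a factor of $N$ in mean squared error. \citet{bdp22} obtain gains from averaging in distributed learning for particular losses and aggregation rules. They do not consider an adversarial sequence of queries.

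\paragraph{Lower bounds for a curator:}
\citet{hu14} introduced the use of fingerprinting codes, together with encrypted queries that the mechanism can evaluate usefully only on its own records. \citet{su15} obtained the optimal limit $O(M^2)$, and theirs is the closest result to Theorem~\ref{thm:lb}. Our hidden signs play the role of their one-time pads. Our integration by parts is a version of the van Trees inequality and of the fingerprinting lemma of \citet{dssuv15}. \citet{lt25} develop fingerprinting over tilted distributions and apply it to adaptive data analysis. All these attacks use only the final answers, so they cannot distinguish silos from a curator. Our analysts know $P$, as in the standard model. \citet{elder16} and \citet{nst23} study models that remove this advantage.

\paragraph{Distributed estimation:}
Fisher information is known to decompose over the parties of a protocol. This has been used for lower bounds under communication constraints \citep{bho20} and privacy constraints \citep{ccv24,auddy26}. In those works a constraint bounds each party's contribution. We have no constraint, so the analyst has to enforce the bound through its choice of queries. Similarly, the proof of Theorem~\ref{thm:low} uses the idea that detecting a small bias costs information even when the bias is absent \citep{shamir14,bgmnw16}. There the information budget is a limit on communication. Here it is the entropy of the records.

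\section{Formal Model and Conditional Independence}\label{app:model}
The parties are the silos, the server and the analyst. Each has a \emph{private variable}. For a silo this consists of its records and a random seed, and for the other two parties it is a random seed. For fixed $P$, the private variables are independent. The parties post in a fixed order, with an arbitrary finite number of posts per round. Each post is a measurable function of the earlier posts and the poster's private variable. All variables take values in standard Borel spaces. Posts may be empty, so the fixed order also covers adaptively chosen speakers. Public randomness can be posted by the server.

We repeatedly use the rectangle property of protocols \citep[see, e.g.,][]{bjks04}.

\begin{lemma}\label{lem:rect}
If the private variables are independent, then they are conditionally independent given the board at any time. A post by one party does not change the conditional law of any other party's private variable.
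\end{lemma}
\begin{proof}
Use induction on the posts. Given the current board, the joint law is a product, and the next post is a function of one coordinate. Conditioning on that post changes only the corresponding factor.
\end{proof}

\section{Proofs for Section~\ref{sec:bal}}\label{app:bal}

\subsection{Proofs of Lemma~\ref{lem:transfer} and Theorem~\ref{thm:up}}\label{app:up}
By conditioning on its seed, we may take the analyst to be deterministic. Restrict $\XX$ to the support of $P$. Fix $t$ and write $B=B_{t-1}$ and $q=q_t$, so that $q$ is a function of $B$. Define
\[
h_{i,j}(x)=\frac{\PP(x_{i,j}=x\mid B)}{P(x)},\qquad h_i=\frac1{n_i}\sum_jh_{i,j},\qquad h=\sum_iw_i(h_i-1).
\]
Let $Z=\sum_iw_iq(X_i)-q(P)$. Since $\|q\|_P\le1$,
\begin{equation}\label{eq:bias}
|\E[Z\mid B]|=\Big|\sum_xP(x)q(x)h(x)\Big|\le\|h\|_P .
\end{equation}

By Bayes' rule, $h_{i,j}(x)$ is the density of $\mathrm{Law}(B\mid x_{i,j}=x)$ with respect to $\mathrm{Law}(B)$. The second law is a mixture, over a random data set, of the law of $B$ on that data set. The first is the same mixture with $x_{i,j}$ replaced by $x$. The map $(\mu,\nu)\mapsto\E_\nu(d\mu/d\nu)^r$ is jointly convex. Hence, if changing one record of silo $i$ always gives $D_r\le\Delta$, then $\E h_{i,j}(x)^r\le e^{(r-1)\Delta}$. By Jensen's inequality,
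\begin{equation}\label{eq:moment}
\E\,h_i(x)^r\le e^{(r-1)\Delta}\quad\text{for every }x .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\textbf{Bias:} We have $\E h_i(x)=1$. For $i\ne i'$, Lemma~\ref{lem:rect} gives
\[
\E[h_{i,j}(x)h_{i',j'}(x)]=\frac{\E\,\PP(x_{i,j}=x,\ x_{i',j'}=x\mid B)}{P(x)^2}=1 .
\]
So the variables $h_i(x)-1$ are centered and uncorrelated. By \eqref{eq:bias} and \eqref{eq:moment} with $r=2$,
\[
\E\big(\E[Z\mid B]\big)^2\le\E\|h\|_P^2\le\sum_iw_i^2(e^{\eps_i}-1).
\]

\textbf{Variance:} Put $Z_i=q(X_i)-q(P)$. By Lemma~\ref{lem:rect},
\[
\E\,\Var(Z\mid B)=\sum_iw_i^2\,\E\,\Var(Z_i\mid B)\le\sum_iw_i^2\,\E Z_i^2 .
\]
The records are independent and $\KL\le D_2$, so
\[
I(X_i;B)\le\sum_jI(x_{i,j};B\mid\text{all other records})\le n_i\eps_i .
\]
If $X_i$ were independent of $B$, then $Z_i$ would be sub-Gaussian with variance proxy $1/n_i$, giving $\E e^{n_iZ_i^2/4}\le\sqrt2$. The Donsker--Varadhan inequality therefore yields $\frac{n_i}4\E Z_i^2\le n_i\eps_i+\ln\sqrt2$. Thus $\E Z_i^2\le4\eps_i+2/n_i$. Add the bias and the variance, and use $\eps_i\le e^{\eps_i}-1$.
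\end{proof}

We now turn to Noisy Averaging. Two Gaussians with variance $\sigma^2$ and means at distance $b$ have $D_r=rb^2/(2\sigma^2)$, and bounds on $D_r$ add under adaptive composition \citep{mironov17}. One record changes $q_t(X_i)$ by at most $2/n_i$. So changing one record of silo $i$ gives
\begin{equation}\label{eq:rdp}
D_r\le r\eps_i/2\quad\text{for the whole board and all }r>1 .
\end{equation}
In particular the protocol is $(\eps_1,\dots,\eps_N)$-private. The noise of round $t$ is independent of $q_t$ and of the records, so Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:mse}
\E(a_t-q_t(P))^2\le\sum_iw_i^2\Big(\frac{4k}{n_i^2\eps_i}+5(e^{\eps_i}-1)+\frac2{n_i}\Big).
\end{equation}

For uniform accuracy we use the following inequality, where $\|Y\|_r=(\E|Y|^r)^{1/r}$.

\begin{lemma}[\citealp{burk88}]\label{lem:burk}
Let $f_0=0,f_1,\dots,f_m$ be a martingale in a Hilbert space with norm $|\cdot|$, and let $\mathsf S(f)^2=\sum_l|f_l-f_{l-1}|^2$. For $r\ge2$,
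\[
(r-1)^{-1}\|\mathsf S(f)\|_r\le\|f_m\|_r\le(r-1)\|\mathsf S(f)\|_r .
\]
\end{lemma}

\begin{theorem}[Precise version of Theorem~\ref{thm:up}]\label{thm:upfull}
Consider balanced silos with $w_i=1/N$.\\
1. Let $\eps=\ln(1+\alpha^2N/150)$. If $nN\ge60/\alpha^2$ and $k\le\alpha^2n^2N\eps/120$, then $\E(a_t-q_t(P))^2\le\alpha^2/10$ for every $t$, and Noisy Averaging is $\alpha$-accurate.\\
2. Let $\beta\in(0,1)$, $r=\ln(10k/\beta)$ and $\eps=2/r$. If $N\ge256r^4/\alpha^2$ and $k\le\alpha^2n^2N/(16r^2)$, then Noisy Averaging is $(\alpha,\beta)$-uniformly accurate.
\end{theorem}
\begin{proof}
1. Each of the three terms in \eqref{eq:mse} contributes at most $\alpha^2/30$. Markov's inequality gives accuracy. By concavity $\eps\ge\ln(1+\alpha^2N)/150$, which gives the informal statement.

2. Note that $r>2$. Reveal the board one post at a time. The posterior densities minus one form a martingale in $L^2(P)$ that starts at $0$ and ends at $h_i-1$. Call its square function $\mathsf S_i$. By Lemma~\ref{lem:rect}, this martingale moves only when silo $i$ posts. The average of the $N$ martingales, which ends at $h$, therefore has square function $N^{-1}(\sum_i\mathsf S_i^2)^{1/2}$.

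Since $h_i$ has mean one under $P$, we have $\|h_i-1\|_P\le\|h_i\|_P$. By Jensen's inequality, \eqref{eq:moment} and \eqref{eq:rdp},
\[
\E\|h_i-1\|_P^r\le\sum_xP(x)\,\E h_i(x)^r\le e^{r}.
\]
Lemma~\ref{lem:burk} gives $\|\mathsf S_i\|_r\le er$. Applying it again, together with the triangle inequality in $L^{r/2}$,
\[
(\E\|h\|_P^r)^{1/r}\le\frac rN\Big(\sum_i\|\mathsf S_i\|_r^2\Big)^{1/2}\le\frac{er^2}{\sqrt N}.
\]
By \eqref{eq:bias} and Markov's inequality, $|\E[Z\mid B]|\le e^2r^2/\sqrt N$ except with probability $e^{-r}$.

Given $B$, the values $q(X_i)\in[-1,1]$ are independent. By Hoeffding's inequality, $|Z-\E[Z\mid B]|\le\sqrt{2r/N}$ except with probability $2e^{-r}$. The averaged noise has variance $2kr/(n^2N)$, so its magnitude is at most $2r\sqrt k/(n\sqrt N)$ except with probability $2e^{-r}$. Thus, except with probability $5ke^{-r}\le\beta$, every answer has error at most
\[
\frac{8r^2}{\sqrt N}+\frac{2r\sqrt k}{n\sqrt N}\le\alpha .\qedhere
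\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
We prove the theorem for arbitrary silo sizes.

\begin{theorem}[Complete version of Theorem~\ref{thm:lb}]\label{thm:lbfull}
Let $d\ge3k+4\log_2M+9$. If a protocol on $\{\pm1\}^d$ is $\alpha$-accurate for $k$ queries, then $k\le200\alpha^2\Phi$.
\end{theorem}

A protocol that is accurate for $k$ queries is accurate for fewer. Applying the theorem to $\lfloor200\alpha^2\Phi\rfloor+1$ queries shows that its conclusion holds whenever $d\ge600\alpha^2\Phi+4\log_2M+12$. This gives Theorem~\ref{thm:lb}.

In both of our lower bounds, each record carries a uniformly random \emph{identity} in $[U]$. Let $R$ be $M$ minus the number of distinct identities among the records, and let $D=\{R=0\}$. At most $2R$ records share their identity with another record. Each record repeats an earlier identity with conditional probability at most $M/U$, so $\PP(R\ge j)\le(M^2/U)^j$. Consequently,
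\begin{equation}\label{eq:coll}
\PP(D^c)\le M^2/U,\qquad\E[\lambda^R\one_{D^c}]\le2\lambda M^2/U\quad\text{if }0\le\lambda M^2/U\le1/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lbfull}]
\textbf{Step 1: The distribution and the analyst.}
Let $U=2^\ell$ with $\ell=2k+\lceil4\log_2M\rceil+8$. After fixing unused coordinates, we may take the domain to be $[U]\times\{\pm1\}^k$. For $x=(u,s_1,\dots,s_k)$, write $x_{<t}=(u,s_1,\dots,s_{t-1})$.

For every $t\le k$ and every prefix $x_{<t}$, draw an independent uniform sign $\xi_t(x_{<t})$. Independently draw $p_1,\dots,p_k$ from the density $\rho(p)=2-4|p|$ on $[-\frac12,\frac12]$. Define
\[
P_{\xi,p}(x)=\frac1{U2^k}\prod_{t=1}^k\big(1+p_ts_t\xi_t(x_{<t})\big).
\]
Under $P_{\xi,p}$ the identity $u$ is uniform, and given $x_{<t}$ the sign $s_t\xi_t(x_{<t})$ has mean $p_t$.

We consider two experiments with the same analyst, who holds $(\xi,p)$. In the \emph{real} experiment, with expectation $\E$, the records are i.i.d.\ from $P_{\xi,p}$. In the \emph{null} experiment, with expectation $\E_0$, they are uniform and independent of $(\xi,p)$. Let $\FF_t=(B_t,p_1,\dots,p_t)$.

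The analyst keeps an indicator $\chi_t(x)\in\{0,1\}$ of \emph{active} points. It depends only on $x_{<t}$ and $\FF_{t-1}$, and $\chi_1\equiv1$. In round $t$ the analyst asks
\[
q_t(x)=\chi_t(x)\,s_t\,\xi_t(x_{<t}).
\]
Set $y_t(x)=q_t(x)-p_t\chi_t(x)$, so that $|y_t|\le\frac32$. Define
\[
S_{t,i}=\sum_{j}y_t(x_{i,j}),\qquad
W_{t,i}=\prod_{j}\prod_{\tau\le t}\big(1+p_\tau q_\tau(x_{i,j})\big),\qquad
g_{t,i}=\frac{\E_0[S_{t,i}W_{t,i}\mid\FF_t]}{\E_0[W_{t,i}\mid\FF_t]} .
\]
Here we fix a version of the null conditional law of $X_i$ given $\FF_t$. Then $g_{t,i}$ is a function of $\FF_t$ that the analyst can evaluate in either experiment. Since $W_{t,i}>0$, both $|S_{t,i}|$ and $|g_{t,i}|$ are at most $\frac32n_i$.

After round $t$, the analyst computes the scores
\[
\Gamma_{t,i}(x)=\sum_{\tau\le t}\Big(\frac{g_{\tau,i}}{n_i}\,y_\tau(x)-\frac{g_{\tau,i}^2}{2n_i^2}\Big)
\]
and sets $\chi_{t+1}(x)=\chi_t(x)\,\one\{\Gamma_{t,i}(x)\le\ln(2/\pi_i)\text{ for all }i\}$. This depends only on $x_{<t+1}$ and $\FF_t$. The construction is not circular, because the first $t$ rounds involve only those $g_{\tau,i}$ with $\tau<t$.

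\medskip
\textbf{Step 2: Two properties of every run.}
First, at least half of the population stays active. Fix $\xi$, $p$ and the numbers $g_{\tau,i}$, and draw a fresh point $x\sim P_{\xi,p}$. Given $x_{<\tau}$, the variable $y_\tau(x)$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\exp(\Gamma_{t,i}(x))$ is a nonnegative supermartingale in $t$ that starts at $1$. By Ville's maximal inequality, it ever exceeds $2/\pi_i$ with probability at most $\pi_i/2$. A union bound over $i$ gives
\begin{equation}\label{eq:mass}
m_t:=P_{\xi,p}(\chi_t=1)\ge\tfrac12,\qquad q_t(P_{\xi,p})=m_tp_t .
\end{equation}
A point that is active in round $t$ was active in all earlier rounds. Hence
\[
m_t=\frac1{U2^k}\sum_x\chi_t(x)\prod_{\tau<t}\big(1+p_\tau q_\tau(x)\big),
\]
which is a function of $\FF_{t-1}$.

Second, the scores are capped. Each increment of $\Gamma_{t,i}(x)$ has the form $vy-v^2/2\le y^2/2\le9/8$. Just before the last round in which $x$ is active, its score is at most $\ln(2/\pi_i)$. After that round $y_t(x)=0$, so the increments are nonpositive. Therefore $\Gamma_{k,i}(x)\le\ln(2/\pi_i)+9/8\le2\ln(e/\pi_i)$ for \emph{every} $x$. Sum this over the records of silo $i$, multiply by $n_i$, and sum over $i$:
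\begin{equation}\label{eq:cap}
\sum_{t=1}^k\sum_{i=1}^N\Big(g_{t,i}S_{t,i}-\tfrac12g_{t,i}^2\Big)\le2\Phi .
\end{equation}

\medskip
\textbf{Step 3: Change of measure and orthogonality.}
Write $\av F=\E[F\one_D]$ and $W_t=\prod_iW_{t,i}$. We claim that, for every integrable function $F$ of the records and $\FF_t$,
\begin{equation}\label{eq:com}
\av F=\E_0[FW_t\one_D].
\end{equation}
The density of the real experiment with respect to the null experiment is the product of $1+p_\tau s_\tau\xi_\tau(x_{<\tau})$ over all records $x$ and all $\tau\le k$. Through round $t$, the analyst reads $\xi_\tau$ only for $\tau\le t$ and only on active prefixes, which are determined before $\xi_\tau$ is read. So in the null experiment, given the records, $p$ and $\FF_t$, the unread signs are independent and uniform. On $D$, different factors involve different signs. The factors with unread signs average to one, and the others multiply to $W_t$. This proves \eqref{eq:com}.

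Next we bound $\zeta:=\max_t\E_0[W_t\one_{D^c}]$. In the null experiment, condition on the records, $\FF_{\tau-1}$ and $p_\tau$, and average $W_\tau/W_{\tau-1}$ over $\xi_\tau$. Each record with an unshared identity contributes an independent factor of mean one. The at most $2R$ other factors are each at most $3/2$. Iterating over $\tau$ and using \eqref{eq:coll} with $U\ge256\cdot4^kM^4$, we get
\[
\zeta\le\E_0\big[(9/4)^{kR}\one_{D^c}\big]\le\frac1{100M^2}.
\]

Fix $t$ and drop it from $S_{t,i}$ and $g_{t,i}$. In the null experiment the private variables are independent. We may imagine that the analyst posts $p_\tau$ at the end of round $\tau$ and that the other parties ignore it. Then Lemma~\ref{lem:rect} shows that $X_1,\dots,X_N$ are independent given $\FF_t$. By the definition of $g_i$, for every bounded function $G$ of $\FF_t$ and all $i\ne j$,
\[
\E_0[G(S_i-g_i)W_t]=0,\qquad\E_0[(S_iS_j-g_ig_j)W_t]=0 .
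\]
Remove the contribution of $D^c$ and apply \eqref{eq:com}:
\begin{equation}\label{eq:approx}
\big|\av{G(S_i-g_i)}\big|\le3n_i\zeta\|G\|_\infty,\qquad\big|\av{S_iS_j-g_ig_j}\big|\le\tfrac92n_in_j\zeta .
\end{equation}

Moreover $\av{S_iS_j}=0$ for $i\ne j$. To see this, use \eqref{eq:com} and condition on the records, $\FF_{t-1}$ and $p_t$. On $D$, the values $q_t(x)$ at different records are then independent with mean zero. The claim follows because $(1+p_tq_t(x))\,y_t(x)=(1-p_t^2)\,q_t(x)$.

Let $g=\sum_ig_i$. Expand $g^2$, write $g_i^2=2(g_iS_i-\frac12g_i^2)+2g_i(g_i-S_i)$, and apply \eqref{eq:approx}:
\begin{equation}\label{eq:orth}
\av{g^2}\le2\sum_i\av{g_iS_i-\tfrac12g_i^2}+9M^2\zeta .
\end{equation}

\medskip
\textbf{Step 4: Accuracy forces $\av{g^2}$ to be large.}
Let $\hat p=a_t/m_t$. The protocol is accurate for each fixed $(\xi,p)$, hence also on average. By \eqref{eq:mass} and \eqref{eq:coll},
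\[
\av{\one\{|p_t-\hat p|\le2\alpha\}}\ge0.9-M^2/U\ge0.89 .
\]
In the null experiment, $p_t$ is independent of the records, $\FF_{t-1}$, $q_t$ and $a_t$ taken together. Condition on all of these, and regard $W_t$ as a function of $p=p_t$. With $S=\sum_iS_i$,
\[
\frac{d}{dp}\ln W_t=\sum_{i,j}\frac{q_t(x_{i,j})}{1+p\,q_t(x_{i,j})}=\frac{S}{1-p^2}.
\]
Let $\psi$ be the projection onto $[-2\alpha,2\alpha]$. The function $\psi(p-\hat p)\rho(p)W_t$ is Lipschitz on $[-\frac12,\frac12]$ and vanishes at both ends, so its derivative integrates to zero. By \eqref{eq:com}, this gives
\[
\av{\one\{|p_t-\hat p|\le2\alpha\}}=-\av{\psi(p_t-\hat p)\frac{\rho'(p_t)}{\rho(p_t)}}-\av{GS},\qquad G:=\frac{\psi(p_t-\hat p)}{1-p_t^2}.
\]
The first term on the right is at most $2\alpha\int|\rho'|=8\alpha\le0.4$. The variable $G$ is a function of $\FF_t$ with $|G|\le8\alpha/3$. By \eqref{eq:approx},
\[
|\av{GS}|\le\tfrac{8\alpha}3\av{|g|}+8\alpha M\zeta\le\tfrac{8\alpha}3\av{|g|}+0.01 .
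\]
It follows that $\av{|g|}\ge0.15/\alpha$. Since $\av1\le1$, Cauchy--Schwarz gives $\av{g^2}\ge0.0225/\alpha^2$.

\medskip
\textbf{Step 5: Conclusion.}
We have $9M^2\zeta\le0.09\le0.0025/\alpha^2$. So Step 4 and \eqref{eq:orth} give, for every $t$,
\[
\sum_i\av{g_{t,i}S_{t,i}-\tfrac12g_{t,i}^2}\ge\frac1{100\alpha^2}.
\]
Summing over $t$ and comparing with \eqref{eq:cap} yields $k\le200\alpha^2\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:lb} bounds $k^*(\alpha)$ from above. The pooled empirical mean answers one query, so $k^*(\alpha)\ge1$. Rounding $k$ down in Theorem~\ref{thm:upfull} therefore loses at most a factor of two, and $k^*(\alpha)\gtrsim\alpha^2n^2N\ln(1+\alpha^2N)$. Finally, $\ln(1+\alpha^2N)\ge\alpha^2\ln(1+N)$ always holds, and $\ln(1+\alpha^2N)\ge\frac13\ln N$ when $N\ge\alpha^{-3}$.
\end{proof}

\section{Proof for Section~\ref{sec:unbal}}\label{app:unbal}
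\begin{proof}[Proof of Theorem~\ref{thm:unbal}]
The inequality $k^*(\alpha)\le200\alpha^2\Phi$ follows from Theorem~\ref{thm:lbfull}. For the other one, put $\lambda_i=\ln(e/\pi_i)$ and $H=\sum_i\pi_i\lambda_i=\Phi/V\ge1$. Run Noisy Averaging with
\[
w_i=\frac{\pi_i\lambda_i}H,\qquad\eps_i=\frac{\kappa\lambda_i}4,\qquad\kappa=\min\Big\{1,\frac{\alpha^2}{400s}\Big\}.
\]
We bound the three terms of \eqref{eq:mse}. The first equals $16k/(\kappa\Phi)$. For the other two, note that $\sqrt{\pi_i}=e^{(1-\lambda_i)/2}\le s$, and that $e^{\eps_i}-1\le\kappa e^{\lambda_i/4}$ by convexity. Since $\sum_iw_i=1$ and $w_i\le\pi_i\lambda_i$,
\begin{align*}
5\sum_iw_i^2(e^{\eps_i}-1)&\le5\kappa\max_i\pi_i\lambda_ie^{\lambda_i/4}\le5\kappa s\sqrt e\,\max_{\lambda>0}\lambda e^{-\lambda/4}\le13\kappa s,\\
2\sum_i\frac{w_i^2}{n_i}&\le\frac2{\sqrt V}\max_i\sqrt{\pi_i}\,\lambda_i\le\frac{2\sqrt e}{\sqrt V}\max_{\lambda>0}\lambda e^{-\lambda/2}\le\frac{2.5}{\sqrt V}.
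\end{align*}
If $k\le\kappa\alpha^2\Phi/480$, each of the three terms is at most $\alpha^2/30$, and the protocol is $\alpha$-accurate. Since $M\ge\sqrt V\ge75/\alpha^2$, one query can always be answered, so rounding loses at most a factor of two.
\end{proof}

\section{Proofs for Section~\ref{sec:low}}\label{app:low}

\subsection{Proof of Theorem~\ref{thm:low}}
We use a weighted form of Pinsker's inequality.

\begin{lemma}[\citealp{bv05}]\label{lem:bv}
For probability measures $\mu,\nu$ and a bounded function $f$,
\[
(\E_\mu f-\E_\nu f)^2\le2\big(1+\ln\E_\nu e^{f^2}\big)\KL(\mu\|\nu).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $U$ be the least power of two with $U\ge10^6M^4$. After fixing unused coordinates, take the domain to be $[U]\times\{\pm1\}$. Set $\theta=5\alpha$ and $\gamma=2M/U$. For small enough $c$ we have $\theta\le\frac12$ and $\theta^2n\le1$. Suppose that the protocol is $\alpha$-accurate for some $k>C\alpha^2n^2N\ln(2M)$.

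\medskip
\textbf{Step 1: The analyst.}
In the \emph{null} experiment, written $\PP_0$ and $\E_0$, the distribution $P$ is uniform. The analyst holds independent uniform functions $\xi_t:[U]\to\{\pm1\}$. In round $t$ it asks
\[
q_t(u,s)=s\,\xi_t(u)\one\{u\in A_t\},\qquad
A_t=\big\{u:\PP_0(\text{some record has identity }u\mid B_{t-1})\le\gamma\big\}.
\]
These conditional probabilities sum over $u$ to at most $M$, so $|A_t|\ge U/2$. Every query has population value $0$. Hence the event $E_t=\{|a_t|\le\alpha\}$ has $\PP_0(E_t)\ge0.9$.

In the \emph{$t$-th planted} experiment, written $\PP_t$, the analyst follows the same rule, but the records are drawn from $P(u,s)=(1+\theta s\xi_t(u))/(2U)$. Now $q_t(P)=\theta|A_t|/U\ge2.5\alpha$, so accuracy requires
\begin{equation}\label{eq:planted}
\PP_t(E_t)\le0.1 .
\end{equation}
We will find a $t$ for which this fails.

\medskip
\textbf{Step 2: Truncated likelihood ratios.}
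Fix $t$ and let $W_i=\prod_j(1+\theta q_t(x_{i,j}))$. Put $T_i=\min\{W_i,e\}$ if the identities within silo $i$ are distinct, and $T_i=1$ otherwise. Let $L_i=\E_0[T_i\mid B_t]$.

In the null experiment, given the records and $B_t$, the signs $\xi_t(u)$ with $u\notin A_t$ are independent and uniform. Averaging them out as in \eqref{eq:com} gives $\PP_t(E_t\cap D)=\E_0[\one_{E_t\cap D}\prod_iW_i]$. On $D$ we have $W_i\ge T_i$. In general, $\prod_iT_i$ is at most the product of $W_i$ over the silos whose own identities are distinct. Given the records and $B_{t-1}$, that product has mean at most $(3/2)^{2R}$. By \eqref{eq:coll} and Lemma~\ref{lem:rect},
\begin{equation}\label{eq:lr}
\PP_t(E_t)\ge\E_0\Big[\one_{E_t}\prod_iT_i\Big]-\frac{5M^2}U=\E_0\Big[\one_{E_t}\prod_iL_i\Big]-\frac{5M^2}U .
\end{equation}

Let $f_i=(T_i-1)/(8\theta\sqrt n)$ and $\eta=1/(1000M)$. We claim that
\begin{equation}\label{eq:local}
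1-\eta\le\E_0[T_i\mid B_{t-1},X_i]\le1,\qquad\E_0[e^{2f_i^2}\mid B_{t-1},X_i]\le2 .
\end{equation}
This is trivial if silo $i$ has a repeated identity. Otherwise, under this conditioning, $S=\sum_jq_t(x_{i,j})$ is a sum of at most $n$ independent uniform signs, $W_i$ has mean one, and $\theta S-\theta^2n\le\ln W_i\le\theta S$.

Consider the first claim. If $n\le\ln(2M)$, then $\theta n\le5\sqrt c\le1$, so $W_i\le e$ and $T_i=W_i$. Otherwise take $r=1/(\theta^2n)\ge1$. Then $(W_i-e)_+\le e^{1-r}W_i^r\le e^{1-r+r\theta S}$. The conditional mean of the last expression is at most $e^{1-r/2}\le e\,(2M)^{-1/(50c)}$, which is at most $\eta$ for small $c$.

For the second claim, $|T_i-1|\le2|\ln W_i|\le2\theta\sqrt n\,(|S|/\sqrt n+1)$. Thus $2f_i^2\le S^2/(4n)+1/4$, and the conditional mean of $e^{2f_i^2}$ is at most $\sqrt2\,e^{1/4}\le2$.

\medskip
\textbf{Step 3: The query by itself reveals almost nothing.}
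Let $\mathcal H=(B_{t-1},q_t)$. In the null experiment, $X_i$ has the same law given $\mathcal H$ as given $B_{t-1}$. Let $\varphi$ be a function of $B_{t-1}$, $X_i$ and the values $(q_t(x_{i,j}))_j$. Suppose that, given $(B_{t-1},X_i)$, it has mean zero and second moment at most $v$. Then
\begin{equation}\label{eq:decor}
\E_0\big(\E_0[\varphi\mid\mathcal H]\big)^2\le vn\gamma .
\end{equation}
To see this, let $X_i'$ be a conditionally independent copy of $X_i$ given $B_{t-1}$, independent of $\xi_t$. The left side equals $\E_0[\varphi(X_i)\varphi(X_i')]$. Condition on $B_{t-1}$ and both copies. If the copies share no identity in $A_t$, the two factors are independent and the product has mean zero. Otherwise its mean is at most $v$, by Cauchy--Schwarz. By the definition of $A_t$, the second case has probability at most $n\gamma$.

Let $Z_i=\E_0[T_i\mid\mathcal H]$ and $\Psi_i=\E_0[e^{f_i^2}\mid\mathcal H]$. Apply \eqref{eq:decor} to the centered versions of $T_i$, with $v=4$, and of $e^{f_i^2}$, with $v=2$. Together with \eqref{eq:local}, this gives
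\begin{equation}\label{eq:Zi}
\E_0(Z_i-1)^2\le2\eta^2+8n\gamma,\qquad\PP_0(\Psi_i>3)\le2n\gamma .
\end{equation}

\medskip
\textbf{Step 4: In some round the messages reveal almost nothing.}
Let $K_{t,i}=\KL\big(\mathrm{Law}(X_i\mid B_t)\,\|\,\mathrm{Law}(X_i\mid B_{t-1})\big)$ in the null experiment. If $\Psi_i\le3$, then Lemma~\ref{lem:bv} applied to $f_i$ gives $(L_i-Z_i)^2\le270\,\theta^2nK_{t,i}$. In all cases $(L_i-Z_i)^2\le8$. By \eqref{eq:Zi},
\[
\E_0(L_i-1)^2\le540\,\theta^2n\,\E_0K_{t,i}+4\eta^2+48n\gamma .
\]
The chain rule gives $\sum_t\E_0K_{t,i}=I(X_i;B_k)\le n\ln(2U)$. So for some $t\le k$,
\[
\sum_i\E_0(L_i-1)^2\le\frac{540\,\theta^2n^2N\ln(2U)}k+4N\eta^2+\frac{96M^2}U\le10^{-3},
\]
provided $C$ is large enough. Fix this $t$.

\medskip
\textbf{Step 5: Conclusion.}
For $i\ne j$, Lemma~\ref{lem:rect} gives $\E_0[(L_i-1)(L_j-1)]=\E_0[(T_i-1)(T_j-1)]$. On $D$, the variables $T_i$ and $T_j$ are independent given $B_{t-1}$ and the records. By \eqref{eq:local}, this expectation is therefore at most $\eta^2+4M^2/U$. Hence
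\[
\E_0\Big(\sum_i(L_i-1)\Big)^2\le10^{-3}+N^2\Big(\eta^2+\frac{4M^2}U\Big)\le2\cdot10^{-3}.
\]
By Markov's inequality, with null probability at least $0.96$ we have both $\sum_i(L_i-1)^2\le\frac14$ and $|\sum_i(L_i-1)|\le\frac14$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, on this event $\prod_iL_i\ge e^{-1/2}>0.6$. Now \eqref{eq:lr} gives
\[
\PP_t(E_t)\ge0.6\,(0.9-0.04)-5M^2/U>0.5,
\]
which contradicts \eqref{eq:planted}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mw}}
The protocol combines multiplicative weights \citep{hr10} with the observation that a holdout can be reused for as long as it keeps confirming predictions \citep{dwork15b}.

\begin{proof}
The server keeps a public distribution $Q$, initially uniform, and a current silo $i$, initially $1$. On query $q$, silo $i$ reports whether $|q(X_i)-q(Q)|\le3\alpha/4$. If so, the answer is $q(Q)$. If not, the silo posts $q(X_i)$, and this is the answer. The server then replaces $Q$ by $Q'\propto Qe^{\lambda q}$, where $\lambda=\frac\alpha2\,\mathrm{sign}(q(X_i)-q(Q))$, and moves to the next silo. If the first $N_0$ silos have all been used, it answers $0$ from then on.

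The queries put to silo $i$ are a prefix of those it would receive if it always reported agreement. That sequence has length at most $k$ and is independent of $X_i$. By Hoeffding's inequality and a union bound, except with probability $2kN_0e^{-n\alpha^2/32}\le\beta$, every query $q$ put to any silo $i$ satisfies $|q(X_i)-q(P)|\le\alpha/4$.

On this event, every answer given while a silo is available has error at most $\alpha$. At each update, $\lambda(q(P)-q(Q))\ge\alpha^2/4$. Hoeffding's lemma then gives
\[
\KL(P\|Q)-\KL(P\|Q')=\lambda q(P)-\ln\E_Qe^{\lambda q}\ge\lambda\big(q(P)-q(Q)\big)-\frac{\lambda^2}2\ge\frac{\alpha^2}8 .
\]
Initially $\KL(P\|Q)\le\ln|\XX|$. There are therefore fewer than $N_0$ updates, and a silo is always available.
\end{proof}

\end{document}
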